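\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Computation in the Matrix Tensor Product Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much additional data approximate message passing (AMP) needs in order to match the minimum mean-squared error (MMSE) of a matrix tensor product model. We prove that one extra view, placed exactly at the spectral threshold, always suffices. This holds for every rank, every prior with finite fourth moments and every collection of coupling matrices, given arbitrarily weak side information to break symmetry. The comparison is in the Loewner order, the number of iterations does not depend on the prior, and no subcritical family of views has the same property. For the finite-rank spiked Wigner model we determine the worst-case price exactly: AMP at signal-to-noise ratio $g(\lambda)$ matches the MMSE at $\lambda$ for all priors, where $g(\lambda)=e^{\lambda/2}$ for $\lambda\le 1$ and $g(\lambda)=\lambda e^{1/(2\lambda)}$ for $\lambda\ge1$. Priors built from capacity-achieving codes show that $g(\lambda)$ cannot be lowered for any $\lambda$.
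\end{abstract}

\section{Introduction}
In low-rank matrix estimation, the best known efficient algorithms can be far less accurate than the Bayes estimator. Both errors are described by one finite-dimensional recursion, called state evolution (SE). Approximate message passing (AMP) stops at its smallest fixed point, while the minimum mean-squared error (MMSE) corresponds to a fixed point that optimizes a potential \cite{LKZ,LM,MV}. For sparse priors the ratio between the algorithmic and statistical thresholds is unbounded \cite{Banks,LKZ}. In rank one, low-degree lower bounds give strong evidence that the obstacle is not specific to AMP \cite{MW,FJSW}.

Rossetti and Reeves \cite{RR} developed AMP for the matrix tensor product (MTP) model, in which several views of a signal are coupled by arbitrary matrices. The limiting mutual information of this model is known \cite{Reeves,CMX}. They observed that the views enter SE only through a completely positive operator, and that the Gaussian prior is least favorable. Their experiments also show that a gap caused by one block of the signal spreads to the blocks coupled to it. Since their algorithm can absorb any further view, it is natural to ask: \emph{which views must be added so that AMP does as well as the Bayes estimator did without them?} One might expect the answer to depend on the prior and on the couplings.

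The closest earlier results show that no additional data are needed in special cases. Examples are the Rademacher prior \cite{DAM} and, at the level of weak recovery, multi-view models satisfying a concavity or sub-Gaussianity condition \cite{YSL}. Spatial coupling removes the gap for a wide class of rank-one priors, but it redesigns the observations and reveals a seed \cite{BDM}. We are not aware of an earlier bound on the gap of a given model that is uniform over priors and couplings.

In this work we show that one fixed view answers the question for all MTP models (Theorem~\ref{th:main}), and that it cannot be weakened (Proposition~\ref{prop:sub}). We then find the exact worst-case gap of the spiked Wigner model at every signal-to-noise ratio (SNR) (Theorem~\ref{th:exact}), and treat the heteroskedastic model of \cite{RR} (Theorem~\ref{th:het}). These results compare two models. They do not say that AMP is optimal for the enlarged one.

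\subsection{The model and the critical view}
The signal $\bm X\in\R^{n\times d}$ has i.i.d.\ rows with law $P$, where $d$ is fixed and $n\to\infty$. The observations are
\begin{align}\label{eq:model}
\bm Y_k=\frac1n\bm X\Lambda_k\bm X^\top+\frac1{\sqrt n}\bm G_k,\quad k\in[K];\qquad \bm H=\bm XR^{1/2}+\bm Z.
\end{align}
The matrices $\Lambda_k$ are symmetric, and $R\succeq0$ is the strength of the side information. The noise is $\bm G_k=(\bm W_k+\bm W_k^\top)/\sqrt2$, and all entries of the $\bm W_k$ and of $\bm Z$ are independent standard Gaussians. We make one standing assumption.
\begin{enumerate}[label=$(\mathrm{A})$]
\item\label{as} The law $P$ has finite fourth moments and identity covariance.
\end{enumerate}
The mean $\mu$ of $P$ is arbitrary, and we put $\Omega=\mu\mu^\top$ and $C=I+\Omega$. The \emph{coupling operator}
\[
\cT(Q)=\sum_{k=1}^K\Lambda_kQ\Lambda_k
\]
is self-adjoint and order-preserving. The \emph{critical view} is
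\[
\bm Y_0=\frac1n\bm X\bm X^\top+\frac1{\sqrt n}\bm G_0 ,
\]
with fresh noise $\bm G_0$. Adding it replaces $\cT$ by $\cT+\id$. For a centered prior it lies exactly at the threshold for the appearance of outlying eigenvalues \cite{BBP,Peche}. A nonsingular covariance $\Sigma$ reduces to \ref{as} by a change of basis, and the critical view then has coupling matrix $\Sigma^{-1}$.

\subsection{Definitions and notation}
The space $\Sym^d$ of symmetric matrices carries the Loewner order $\preceq$, the inner product $\ip AB=\tr(AB)$ and the norm $\|\cdot\|_F$. Its positive semi-definite cone is $\Sym^d_+$. With $\bar{\bm X}$ the conditional mean of $\bm X$ given \eqref{eq:model}, the MMSE matrix is
\[
\MMSE_n(\cT,R)=\frac1n\E\big[(\bm X-\bar{\bm X})^\top(\bm X-\bar{\bm X})\big].
\]
We write $A\preceq\liminf_n A_n$ if $\ip VA\le\liminf_n\ip V{A_n}$ for every $V\succeq0$.

For $X\sim P$ and an independent $Z\sim\mathsf N(0,I)$, let $H_S=S^{1/2}X+Z$. The mutual information, MMSE and overlap functions of this channel are
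\[
\MI(S)=I(X;H_S),\qquad M(S)=\E[\mathsf{Cov}(X\mid H_S)],\qquad \psi(S)=C-M(S).
\]

\section{Bayes-optimal AMP and fundamental limits}
\subsection{The algorithm and its state evolution}
State evolution for \eqref{eq:model} is the recursion
\begin{align}\label{eq:se}
S^0=R,\qquad S^{t+1}=R+\cT(\psi(S^t)),
\end{align}
and we write $\MSE^t(\cT,R)=M(S^t)$. Let $\eta_t(u)=\E[X\mid S^tX+(S^t)^{1/2}Z=u]$, applied row by row. Starting from $\bm U^0=\bm HR^{1/2}$ and $\hat{\bm X}^{-1}=0$, Bayes-optimal AMP computes
\[
\hat{\bm X}^t=\eta_t(\bm U^t),\qquad
\bm U^{t+1}=\bm U^0+\sum_{k}\bm Y_k\hat{\bm X}^t\Lambda_k-\hat{\bm X}^{t-1}\cT(M(S^t)).
\]
Under regularity conditions that hold whenever $P$ has bounded support, $n^{-1}(\bm X-\hat{\bm X}^t)^\top(\bm X-\hat{\bm X}^t)$ converges in probability to $\MSE^t(\cT,R)$. This is \cite[Theorem 2 and Section 3.1]{RR}, with the side information carried as a fixed argument of the denoisers, as the underlying theorem of \cite{GB} allows. Our results are inequalities for $\MSE^t$, and they require only \ref{as}.

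\subsection{Properties of the MMSE function}
We use the following known facts. Part (b) is a matrix form of the single-crossing property \cite{GWSV,RPD}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item On $\Sym^d_+$, the function $M$ is continuous and positive definite, and $\MI$ is concave with gradient $M/2$. In particular,
\begin{align}\label{eq:mono}
\ip{\psi(S')-\psi(S)}{S'-S}\ge0 .
\end{align}
\item The function $\kappa(S)=M(S)^{-1}-S$ is order-preserving, with $\kappa(0)=I$. Consequently $\psi$ is order-preserving,
\begin{align}\label{eq:gauss}
M(S)\preceq(I+S)^{-1},
\end{align}
and $\delta(S)=\frac12\log\det(I+S)-\MI(S)$ is nonnegative and order-preserving.
\end{enumerate}
\end{lemma}
\begin{proof}
For continuity, concavity and the gradient, see \cite{PP,RPD}. The posterior is equivalent to $P$, which is not supported on a hyperplane, so $M(S)\succ0$.

For $\Delta\succeq0$, observing $H_{S+\Delta}$ is equivalent to observing $H_S$ and $\Delta^{1/2}X+Z'$ with independent noise. From these one can form $\Delta^{1/2}\xi+Z'$, where $\xi=X-\E[X\mid H_S]$ has covariance $M(S)$. Estimating $\xi$ linearly gives $M(S+\Delta)\preceq(M(S)^{-1}+\Delta)^{-1}$, which is the monotonicity of $\kappa$. The other claims follow, since $2\nabla\delta(S)=(I+S)^{-1}-M(S)$.
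\end{proof}

Call $Q$ a \emph{fixed point} of $(\cT,R)$ if $Q=\psi(R+\cT(Q))$. By the lemma, $S^t$ is increasing and bounded, and $\psi(S^t)$ converges to the smallest fixed point.

\subsection{Fixed points and the MMSE}
Reeves \cite[Corollary 1]{Reeves} proved that, for i.i.d.\ rows with finite fourth moments, the mutual information between $\bm X$ and \eqref{eq:model}, divided by $n$, converges to $\cI(R)=\min_{0\preceq Q\preceq C}F_R(Q)$. In our normalization,
\begin{align}\label{eq:F}
F_R(Q)=\sup_{L\succeq0}\Big\{\MI(R+L)-\frac12\ip L{C-Q}\Big\}+\frac14\ip C{\cT(C)}-\frac14\ip Q{\cT(Q)} .
\end{align}
Call a fixed point \emph{optimal} if it minimizes $F_R$. We need the following consequence of this formula. It does not require the convexity assumption of \cite[Theorem 3]{RR}. The potential in part (b) is that of \cite{LM}.

\begin{prop}\label{prop:it}
\begin{enumerate}[label=(\alph*)]
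\item For each $V\succeq0$ there is an optimal fixed point $Q^\star$ with
\[
\liminf_n\ip V{\MMSE_n(\cT,R)}\ge\ip V{C-Q^\star}.
\]
If $R\succ0$, there is also one with $\limsup_n\ip V{\MMSE_n(\cT,R)}\le\ip V{C-Q^\star}$.
\item If $\cT=\lambda\,\id$ with $\lambda>0$, and $Q^\star$ is an optimal fixed point, then $S^\star=R+\lambda Q^\star$ minimizes
\[
J(S)=\MI(S)+\frac1{4\lambda}\|R+\lambda C-S\|_F^2\qquad\text{over }S\in\Sym^d_+ .
\]
\end{enumerate}
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:it}.
\end{proof}

\section{The price of computation for the MTP}
\subsection{One critical view suffices}

\begin{theorem}\label{th:main}
Assume \ref{as}. Let $\cT$ be any coupling operator, let $\tau=\|\cT(I)\|_{\mathrm{op}}$, and let $R\succeq rI$ with $0<r\le1$. Then, for every $t\ge 4d(1+\tau)^2/r^2$,
\[
\MSE^t(\cT+\id,R)\preceq\liminf_{n\to\infty}\MMSE_n(\cT,R).
\]
In fact $\MSE^t(\cT+\id,R)\preceq C-Q^\star$ for every fixed point $Q^\star$ of $(\cT,R)$, optimal or not.
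\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

For $d=1$ and a centered prior, the limit $t\to\infty$ has a short explanation. By \eqref{eq:gauss}, AMP at SNR $\lambda+1$ reaches an effective SNR of at least $R+\lambda$, and no fixed point at SNR $\lambda$ exceeds this value.

For general couplings that argument fails, because AMP need not reach $R+\cT(I)$. For example, take a standard Gaussian prior on $\R^2$, $R=0$, $\Lambda_1=\diag(2,0)$ and $\Lambda_2=e_1e_2^\top+e_2e_1^\top$. A fixed point of the enlarged model satisfies $S_{11}=5Q_{11}+Q_{22}$, $S_{22}=Q_{11}+Q_{22}$ and $Q_{ii}\le S_{ii}/(1+S_{ii})$. These give $Q_{22}\le2/3$, then $Q_{11}\le17/20$, and so $S_{11}<5=\cT(I)_{11}$.

Our proof instead compares fixed points directly. Suppose AMP stops at an overlap $Q$ that does not dominate $Q^\star$. By solving an obstacle problem, we add just enough side information to the original model to produce a fixed point $Q+B$ above both. The nonzero increment $B\succeq0$ must then generate enough SNR through $\cT$ to replace the missing view. A Perron--Frobenius bound, combined with \eqref{eq:gauss}, shows that it cannot.

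\begin{remark}
The proof uses only that $\cT$ is self-adjoint and order-preserving. It therefore also covers asymmetric views $n^{-1}\bm X\Gamma_k\bm X^\top+n^{-1/2}\bm W_k$, for which \eqref{eq:se} and \eqref{eq:F} hold with $\cT(Q)=\sum_k(\Gamma_kQ\Gamma_k^\top+\Gamma_k^\top Q\Gamma_k)$.
\end{remark}

\subsection{Subcritical views do not suffice}
Let $\|\cE\|$ denote the norm of an operator $\cE$ on $(\Sym^d,\|\cdot\|_F)$. The critical view has $\|\id\|=1$. Any family of views with smaller norm can leave the largest possible gap, in every rank.

\begin{prop}\label{prop:sub}
Let $\cE$ be a coupling operator on $\Sym^d$, let $0<\lambda<1-\|\cE\|$, and let $\epsilon>0$. There is a finitely supported prior satisfying \ref{as} such that, for all small $r>0$,
\[
\limsup_n\tr\MMSE_n(\lambda\,\id,rI)\le\epsilon,\qquad
\inf_t\tr\MSE^t(\lambda\,\id+\cE,rI)\ge d-\epsilon .
\]
\end{prop}
\begin{proof}
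We use the familiar sparse example \cite{Banks,LKZ}. Let the coordinates of $X$ be independent, equal to $\pm p^{-1/2}$ with probability $p/2$ each and to zero otherwise. By Proposition~\ref{prop:it}(b), every optimal fixed point satisfies
\[
\frac\lambda4\|I-Q^\star\|_F^2\le J(S^\star)\le J((r+\lambda)I)=\MI((r+\lambda)I).
\]
The right side is at most the entropy of $X$, which tends to zero with $p$. Proposition~\ref{prop:it}(a) gives the first claim for a small $p$ and all $r>0$.

Fix this $p$. The low-SNR expansion $\psi(S)=S+o(\|S\|_F)$ gives $\theta<1$ such that $\|(\lambda\,\id+\cE)(\psi(S))\|_F\le\theta\|S\|_F$ near zero. For small $r$, induction yields $\|S^t\|_F\le r\sqrt d/(1-\theta)$ for all $t$. The second claim follows from the continuity of $M$ at zero.
\end{proof}

\section{The exact price for the spiked Wigner model}
The spiked Wigner model with SNR $\lambda>0$ has the single coupling matrix $\sqrt\lambda I$, so $\cT=\lambda\,\id$. Theorem~\ref{th:main} says that AMP at $\lambda+1$ matches the MMSE at $\lambda$. Using the optimality of $Q^\star$, we can replace $\lambda+1$ by the best possible function of $\lambda$. Define
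\[
g(\lambda)=\begin{cases}e^{\lambda/2},&\lambda\le1,\\ \lambda\,e^{1/(2\lambda)},&\lambda\ge1.\end{cases}
\]
The difference $g(\lambda)-\lambda$ decreases from $1$ to $1/2$ as $\lambda$ goes from $0$ to $\infty$.

\begin{theorem}\label{th:exact}
Let $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item For every $d$, every prior satisfying \ref{as} and every $R\succ0$,
\[
\lim_{t\to\infty}\MSE^t(g(\lambda)\,\id,R)\preceq\liminf_{n\to\infty}\MMSE_n(\lambda\,\id,R).
\]
\item Let $0<\lambda'<g(\lambda)$ and $\epsilon>0$. There are $d$ and a finitely supported prior satisfying \ref{as} such that, for all small $r>0$,
\[
\limsup_n\frac1d\tr\MMSE_n(\lambda\,\id,rI)\le\epsilon,\qquad
\inf_t\frac1d\tr\MSE^t(\lambda'\,\id,rI)\ge\min\Big\{1,\frac1{\lambda'}\Big\}-\epsilon .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:exact}.
\end{proof}

The formula has an information-theoretic meaning. For a standard Gaussian scalar prior and $R=0$, the potential $J$ becomes
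\begin{align}\label{eq:f}
f(s)=\frac12\log(1+s)+\frac{(\lambda-s)^2}{4\lambda},\qquad f'(s)=\frac{s(1+s-\lambda)}{2\lambda(1+s)},\qquad
\min_{s\ge0}f(s)=\frac12\log g(\lambda).
\end{align}
Thus $\frac12\log g(\lambda)$ is the information per entry that the model carries about a Gaussian signal. If the rows are drawn from a good code of slightly smaller rate, the Bayes estimator recovers them. Until it is decoded, however, a good code has the MMSE of a Gaussian input \cite{PSS,MGS}. AMP at $\lambda'>1$ therefore reaches the effective SNR $\lambda'-1$, and can decode only rates up to $\frac12\log\lambda'$. Equating the two rates gives $\lambda'=g(\lambda)$. Part (a) says that no prior is worse, in any direction of $\R^d$.

\begin{remark}[No side information]
Propositions~\ref{prop:barrier} and~\ref{prop:wigner}, which underlie the two theorems, allow $R=0$. The side information can then be replaced by an informative initialization, as in \cite[Section 5]{RR}. Suppose $\cT(I)\succ0$ and start SE for $\cT+\id$ from any $S^0\succ0$. By \eqref{eq:gauss}, for small $\epsilon$ the orbit from $\epsilon I$ increases to a positive definite limit, and it stays below the orbit from $S^0$. Hence every limit point of $\psi(S^t)$ dominates all fixed points of $(\cT,0)$. In the same way, the limit points for $g(\lambda)\,\id$ dominate the optimal fixed points of $(\lambda\,\id,0)$. For $d=1$, spectral initialization supplies such a start \cite{MV}, because $g(\lambda)>1$.
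\end{remark}

\section{Heteroskedastic rank-one model}
We turn to the model of \cite{BR,GKKZ,PKK}, which is the main application in \cite{RR}. Each index $i$ has an observed label $a_i\in[d]$, drawn independently with probabilities $\beta_j>0$. Given the labels, the entries $x_i\sim P_{a_i}$ are independent. Each $P_j$ has mean zero, variance one and a finite fourth moment. For a symmetric matrix $\Lambda=(\lambda_{jl})$ and $r>0$, we observe
\[
Y_{ii'}=\frac1n\lambda_{a_ia_{i'}}x_ix_{i'}+\frac1{\sqrt n}G_{ii'},\qquad H_i=\sqrt r\,x_i+Z_i .
\]
This is an MTP with rows $x_ie_{a_i}$ and known labels. With $\psi_j$ the scalar overlap function of $P_j$, SE reads
\begin{align}\label{eq:het}
s_j^0=r,\qquad s_j^{t+1}=r+\sum_l\lambda_{jl}^2\beta_l\,\psi_l(s_l^t).
\end{align}
The AMP error on block $j$ is $1-\psi_j(s_j^t)$. The block MMSE is $[\MMSE_n]_{jj}/\beta_j$, where the conditioning includes the labels. In this model it is enough to strengthen the diagonal blocks.

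\begin{theorem}\label{th:het}
Replace each $\lambda_{jj}^2$ by $\lambda_{jj}^2+1/\beta_j$. On every block, the limiting AMP error in the new model is at most the lower limit of the block MMSE in the original model.
\end{theorem}
\begin{proof}
The formula of \cite[Corollary 1]{Reeves} allows i.i.d.\ side information such as the labels. Proposition~\ref{prop:it}(a) and its proof therefore hold with $\MI$ and $M$ conditioned on the label, in which case $\psi(S)=\diag(\beta_j\psi_j(S_{jj}))$. So it suffices to show that the limit $s$ of the new recursion dominates every fixed point $s^\star$ of \eqref{eq:het}.

Put $u_j=\psi_j(s_j)>0$, so that $s_j=r+\sum_l\lambda_{jl}^2\beta_lu_l+u_j$. Suppose $A=\{j:s_j^\star>s_j\}$ is nonempty. For $j\in A$, subtracting the two equations gives
\[
u_j<\sum_l\lambda_{jl}^2\beta_l\big(\psi_l(s_l^\star)-u_l\big)\le\sum_{l\in A}\lambda_{jl}^2\beta_l(1-u_l).
\]
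Multiply by $\beta_ju_j$, sum over $A$ and use the symmetry of $\Lambda$. Since $(1-u_l)s_l\le u_l$ by \eqref{eq:gauss},
\[
\sum_{j\in A}\beta_ju_j^2<\sum_{l\in A}\beta_l(1-u_l)(s_l-u_l)\le\sum_{l\in A}\beta_lu_l^2 ,
\]
a contradiction.
\end{proof}

The experiment in \cite[Section 5.4]{RR} has $\beta=(0.6,0.4)$. Adding $\diag(5/3,5/2)$ to its SNR profile compensates for the gap on both blocks, at every sparsity level and every scaling of the profile.

\section{Conclusion and discussion}
Although the computational gap of an MTP model can be arbitrarily large as a ratio of signal strengths, it never costs more than one critical view. For the spiked Wigner model, the worst-case cost is exactly $g(\lambda)-\lambda$. The results can also be read as lower bounds: any accuracy that AMP misses in the enlarged model is out of reach for every estimator in the original one.

Three questions remain open. The priors in Theorem~\ref{th:exact}(b) have large rank, and we do not determine the best function of $\lambda$ for a fixed $d$. We also do not know the analogue of $g$ for a given non-scalar coupling. Finally, in rank greater than one our algorithmic statements rely on weak side information or an informative initialization. Removing this would require an analysis of spectrally initialized AMP for the MTP.

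\appendix

\section{Proof of Proposition~\ref{prop:it}}\label{app:it}
Let $G_R(Q)$ be the supremum in \eqref{eq:F}. It is convex and lower semicontinuous in $Q$. Bounding $\MI$ by its tangent at $S\succeq0$ gives
\begin{align}\label{eq:tangent}
G_R(\psi(S))\le\MI(S)+\frac12\ip{R-S}{M(S)},\qquad\text{with equality if }S\succeq R.
\end{align}
In particular, at a fixed point,
\begin{align}\label{eq:Ffix}
F_R(Q)=\MI(R+\cT(Q))+\frac14\ip{C-Q}{\cT(C-Q)} .
\end{align}

We first show that an optimal fixed point exists. Let $Q$ be a minimizer of $F_R$ with the largest trace, and put $Q'=\psi(R+\cT(Q))$. Compare $Q$ with $Q+\epsilon(Q'-Q)$, use the convexity of $G_R$, and let $\epsilon\downarrow0$. This gives
\[
G_R(Q)\le G_R(Q')-\frac12\ip{\cT(Q)}{Q'-Q}=\MI(R+\cT(Q))-\frac12\ip{\cT(Q)}{C-Q},
\]
where the last step is \eqref{eq:tangent}. Hence equality holds, and $L=\cT(Q)$ attains the supremum defining $G_R(Q)$. Differentiating at this $L$ in positive semi-definite directions shows that $Q'\succeq Q$. Moreover,
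\[
F_R(Q')-F_R(Q)=-\frac14\ip{Q'-Q}{\cT(Q'-Q)}\le0 .
\]
So $Q'$ is also a minimizer, and the choice of $Q$ forces $Q'=Q$.

For (a), let $R_\epsilon=R+\epsilon V\succeq0$ and let $Q_\epsilon$ be an optimal fixed point of $(\cT,R_\epsilon)$. Apply \eqref{eq:tangent} at $S=R_\epsilon+\cT(Q_\epsilon)$, once with $R$ and once with $R_\epsilon$, to get
\[
\cI(R_\epsilon)-\cI(R)\ge F_{R_\epsilon}(Q_\epsilon)-F_R(Q_\epsilon)\ge\frac\epsilon2\ip V{C-Q_\epsilon}.
\]
At finite $n$, the normalized mutual information is concave in $R$ with gradient $\MMSE_n/2$ \cite[Sections 2.1 and 2.2]{Reeves}. Therefore
\[
\liminf_n\ \epsilon\ip V{\MMSE_n(\cT,R)}\ge\epsilon\ip V{C-Q_\epsilon}.
\]
Since $0\preceq\MMSE_n\preceq I$, the function $\cI$ is continuous. By \eqref{eq:Ffix}, every limit point of $Q_\epsilon$ as $\epsilon\to0$ is then an optimal fixed point of $(\cT,R)$. Taking $\epsilon\downarrow0$ proves the first claim. When $R\succ0$ we may take $\epsilon\uparrow0$, which proves the second.

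For (b), equation \eqref{eq:Ffix} gives $J(S^\star)=\cI(R)$. For any $S\succeq0$, inequality \eqref{eq:tangent} gives
\[
\cI(R)\le F_R(\psi(S))\le\MI(S)+\frac12\ip{R+\lambda C-S}{M(S)}-\frac\lambda4\|M(S)\|_F^2\le J(S).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\subsection{Two lemmas}
The first lemma bounds any coupling by a single positive definite view. It rests on the standard Perron--Frobenius argument for positive maps \cite{EH}.

\begin{lemma}\label{lem:pf}
Let $\cT$ be a self-adjoint, order-preserving linear map on $\Sym^d$. If $N,W\succ0$ and $\cT(N)\preceq WNW$, then $\ip B{\cT(B)}\le\ip B{WBW}$ for every $B\in\Sym^d$.
\end{lemma}
\begin{proof}
The map $\mathcal A(Y)=W^{-1/2}\,\cT(W^{-1/2}YW^{-1/2})\,W^{-1/2}$ is self-adjoint and order-preserving. It satisfies $\mathcal A(N_0)\preceq N_0$ for $N_0=W^{1/2}NW^{1/2}\succ0$. Every $Y\in\Sym^d$ lies between $-cN_0$ and $cN_0$ for some $c$, and then so do all its iterates under $\mathcal A$. Hence the eigenvalues of $\mathcal A$ lie in $[-1,1]$, and $\ip Y{\mathcal A(Y)}\le\|Y\|_F^2$. Take $Y=W^{1/2}BW^{1/2}$.
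\end{proof}

Two symmetric matrices generally have no least upper bound. The second lemma provides a substitute. Its proof uses the projection method for variational inequalities \cite{HS}.

\begin{lemma}\label{lem:obstacle}
Let $Q^\star$ be a fixed point of $(\cT,R)$, and let $Q=\psi(S)$ for some $S\succeq0$. There exist $B,L\succeq0$ such that
\[
Q+B=\psi\big(R+\cT(Q+B)+L\big),\qquad Q+B\succeq Q^\star,\qquad\ip BL=0 .
\]
\end{lemma}
\begin{proof}
Let $c=1/\lambda_{\min}(M(S))$. Write $[Y]$ for the matrix obtained by clipping the eigenvalues of $Y$ to $[0,c]$. The map
\[
(Q',L)\mapsto\Big(\psi\big(R+\cT(Q')+L\big),\ [L-Q'+Q]\Big)
\]
is continuous. Since $\psi$ and $\cT$ preserve order, it maps the compact convex set $\{Q^\star\preceq Q'\preceq C\}\times\{0\preceq L\preceq cI\}$ into itself. Brouwer's theorem gives a fixed point $(Q',L)$. Put $B=Q'-Q$ and $S'=R+\cT(Q')+L$, so that $B=M(S)-M(S')$.

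Since $L=[L-B]$, an orthonormal eigenbasis of $L-B$ diagonalizes both $L$ and $B$. Let $v$ be a basis vector, with eigenvalues $l$ and $b$. Then $l$ is $l-b$ clipped to $[0,c]$. If $l=c$, this forces $b\le0$. But $S'\succeq L$ and \eqref{eq:gauss} would give $b\ge c^{-1}-(1+c)^{-1}>0$. Hence $l<c$ and $l=\max\{l-b,0\}$. It follows that $b\ge0$ and $lb=0$.
\end{proof}

\subsection{A comparison principle}
\begin{prop}\label{prop:barrier}
Let $R\succeq0$ and $S\succ0$, and put $Q=\psi(S)$ and $N=I-M(S)$. Suppose that, for some $\alpha>0$,
\begin{align}\label{eq:hyp}
S\succeq R+\cT(Q)+\alpha N\qquad\text{and}\qquad\cT(N)\preceq\alpha(S-N).
\end{align}
Then every fixed point $Q^\star$ of $(\cT,R)$ satisfies $Q^\star\preceq Q$. In particular, this holds if $S=R+\cT(Q)+Q$.
\end{prop}
\begin{proof}
Write $M=M(S)$. By \eqref{eq:gauss}, $M$ and $N$ are commuting positive definite matrices, and
\[
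S-N\preceq M^{-1}-I-N=N^2M^{-1}.
\]
Let $W=(NM^{-1})^{1/2}$. Then $WNW=N^2M^{-1}$ and $WMW=N$. By the second hypothesis, Lemma~\ref{lem:pf} applies to $\cT/\alpha$.

Take $B$ and $L$ from Lemma~\ref{lem:obstacle}, put $S'=R+\cT(Q+B)+L$, and suppose $B\ne0$. Since $M-B=M(S')\succ0$,
\[
\ip B{\cT(B)}\le\alpha\ip B{WBW}<\alpha\ip B{WMW}=\alpha\ip BN .
\]
On the other hand, the first hypothesis gives $S'-S\preceq\cT(B)+L-\alpha N$. Using \eqref{eq:mono}, $B\succeq0$ and $\ip BL=0$, we obtain
\[
0\le\ip B{S'-S}\le\ip B{\cT(B)}-\alpha\ip BN .
\]
The two inequalities are incompatible. Hence $B=0$, and $Q\succeq Q^\star$.

For the last claim, note that $Q=N+\Omega\succeq N$, so \eqref{eq:hyp} holds with $\alpha=1$.
\end{proof}

\subsection{Counting iterations}
Let $(S^u)$ be the SE sequence of $(\cT+\id,R)$. Put $\theta=r/(2(1+\tau))$ and $\alpha=1-\theta$, so that $t\ge d/\theta^2$. The increments $\psi(S^u)-\psi(S^{u-1})$ are positive semi-definite, and their traces sum to at most $\tr M(S^0)\le d$. So for some $u\in\{1,\dots,t\}$ the increment is at most $\theta^2I$.

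Set $S=S^u$, $Q=\psi(S)$ and $N=I-M(S)$. Since $Q\succeq N$ and $(1+\tau)\theta^2=\theta r/2$,
\[
S\succeq R+\cT(Q)+N-\frac{\theta r}2I .
\]
From $S\succeq rI$ and \eqref{eq:gauss} we get $N\succeq\frac r2I$, which gives the first condition in \eqref{eq:hyp}. The same display gives $S-N\succeq\cT(N)+\frac r2I$. As $\cT(N)\preceq\tau I$,
\[
\alpha(S-N)-\cT(N)\succeq\Big(\frac{\alpha r}2-\theta\tau\Big)I=\theta\Big(1-\frac r2\Big)I\succeq0,
\]
which is the second condition. Proposition~\ref{prop:barrier} now yields $\psi(S^t)\succeq\psi(S^u)\succeq Q^\star$ for every fixed point $Q^\star$ of $(\cT,R)$. Proposition~\ref{prop:it}(a) completes the proof. \qed

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}
Write $g=g(\lambda)$ and
\[
\ell=\max\{\lambda,1\},\qquad\rho=e^{\lambda/(2\ell^2)},\qquad h=g-\ell .
\]
Then $g=\rho\ell$, $\rho=1+h/\ell$ and $\lambda(1-1/\ell)=\ell-1$. Also $h/g=1-1/\rho\le1-e^{-1/2}<1/2$.

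The function $-z^{-2}\log(1-z)$ decreases on $(0,1/2]$, because $z/(1-z)+2\log(1-z)\le0$ there. Comparing $z=hm$ with $z=h/g$ gives
\begin{align}\label{eq:scalar}
-\log(1-hm)\ge(gm)^2\log\rho=\frac\lambda2\rho^2m^2,\qquad0\le m\le1/g .
\end{align}

\subsection{The upper bound}
Part (a) follows from Proposition~\ref{prop:it} and the next result, applied to $S=\lim_tS^t$.

\begin{prop}\label{prop:wigner}
Let $R\succeq0$, and let $S\succ0$ satisfy $S=R+g\psi(S)$. If $S^\star$ minimizes $J$ and satisfies $S^\star=R+\lambda\psi(S^\star)$, then $S^\star\preceq S$.
\end{prop}
\begin{proof}
The idea is to lower $S^\star$ in the directions where it is too large, and to show that this decreases $J$. To keep the competitor positive semi-definite, we compare $S^\star$ with an auxiliary matrix $B+hI\preceq S$ rather than with $S$ itself.

\emph{Step 1: lower bounds.} Put $R_1=R+\lambda\Omega$, $M=M(S)$ and $M^\star=M(S^\star)$. Since $g\ge\lambda$,
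\begin{align}\label{eq:two}
S\succeq R_1+g(I-M),\qquad S^\star=R_1+\lambda(I-M^\star).
\end{align}
By \eqref{eq:gauss}, $S\succeq gS(I+S)^{-1}$. As $S\succ0$, this gives $I+S\succeq gI$. Next, up to an additive constant,
\[
J(Y)=\tr f(Y)-\delta(Y)-\frac1{2\lambda}\ip{R_1}Y .
\]
By \eqref{eq:f}, $f$ is strictly decreasing on $[0,\ell-1]$. The other two terms are nonincreasing in the Loewner order. Raising any eigenvalue of $S^\star$ that lies below $\ell-1$ would therefore decrease $J$, so $I+S^\star\succeq\ell I$. In particular $M\preceq I/g$ and $M^\star\preceq I/\ell$.

\emph{Step 2: the auxiliary matrix.} The set
\[
\mathcal K=\{B:\ (\ell-1)I\preceq B\preceq S^\star,\quad B+hI\preceq S\}
\]
is compact and convex, and it contains $(\ell-1)I$ by Step 1. For $B\in\mathcal K$, let $S^\star-B-hI=E_+-E_-$ be the decomposition into positive and negative parts. Since $B\preceq S^\star$, we have $E_-\preceq hI$. Define
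\[
A=S^\star-E_+=B+hI-E_-,\qquad\hat M=\big(\kappa(A)+B+hI\big)^{-1},\qquad B'=R_1+\lambda(I-\rho\hat M).
\]
Then $A\succeq B\succeq0$, $A\preceq S^\star$ and $A\preceq S$. We check that $B'\in\mathcal K$, using the monotonicity of $\kappa$ three times.
\begin{enumerate}[label=(\roman*)]
\item From $\kappa(A)\succeq I$ we get $\hat M\preceq I/g$. Hence $B'\succeq\lambda(1-1/\ell)I=(\ell-1)I$.
\item From $\kappa(A)\preceq\kappa(S^\star)$ and $B\preceq S^\star$ we get $\hat M^{-1}\preceq(M^\star)^{-1}+hI\preceq\rho(M^\star)^{-1}$. Thus $\rho\hat M\succeq M^\star$, and \eqref{eq:two} gives $B'\preceq S^\star$.
\item From $\kappa(A)\preceq\kappa(S)$ and $B+hI\preceq S$ we get $\hat M\succeq M$. By \eqref{eq:two},
\[
S-hI-B'\succeq g(I-M)-hI-\lambda(I-\rho M)=(\ell-\lambda)(I-\rho M)\succeq0 .
\]
\end{enumerate}
The map $B\mapsto B'$ is continuous, so by Brouwer's theorem we may fix $B\in\mathcal K$ with $B'=B$. By \eqref{eq:two}, this means
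\begin{align}\label{eq:key}
\lambda\rho\hat M=S^\star-B+\lambda M^\star .
\end{align}
If $E_+=0$, then $S^\star\preceq B+hI\preceq S$, as required.

\emph{Step 3: a better competitor.} Suppose $E_+\ne0$. Let $\Pi$ be the orthogonal projection onto its range, and put
\[
\Delta=E_++h\Pi=\Pi(S^\star-B)\Pi .
\]
Since $E_-\preceq h(I-\Pi)$, the matrix $S^\star-\Delta=A-h\Pi$ dominates $B$, and so it is positive semi-definite. For $0\le u\le h$,
\[
M(A-u\Pi)^{-1}=\kappa(A-u\Pi)+A-u\Pi\preceq\hat M^{-1}-u\Pi .
\]
Using $\MI(S^\star)\ge\MI(A)$ and $\nabla\MI=M/2$, we find
\begin{align*}
2\big[\MI(S^\star)-\MI(S^\star-\Delta)\big]
&\ge\int_0^h\ip\Pi{(\hat M^{-1}-u\Pi)^{-1}}\,du
=-\log\det(I-h\Pi\hat M\Pi)\\
&\ge\frac{\lambda\rho^2}2\|\Pi\hat M\Pi\|_F^2
=\frac1{2\lambda}\|\Delta+\lambda\Pi M^\star\Pi\|_F^2 .
\end{align*}
The second inequality is \eqref{eq:scalar}, which applies by (i), and the last equality is \eqref{eq:key}. Finally, $R+\lambda C-S^\star=\lambda M^\star$ and $\Delta=\Pi\Delta\Pi$, so
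\begin{align*}
2\big[J(S^\star)-J(S^\star-\Delta)\big]
&\ge\frac1{2\lambda}\|\Delta+\lambda\Pi M^\star\Pi\|_F^2-\ip\Delta{M^\star}-\frac1{2\lambda}\|\Delta\|_F^2\\
&=\frac\lambda2\|\Pi M^\star\Pi\|_F^2>0 .
\end{align*}
This contradicts the minimality of $S^\star$.
\end{proof}

\subsection{The lower bound}
We now prove part (b). Choose $s_1$ and $s_2$ with
\[
\max\{\lambda'-1,0\}<s_1<s_2<g-1,\qquad\frac1{1+s_1}>\min\Big\{1,\frac1{\lambda'}\Big\}-\epsilon .
\]
Then $s_2<\lambda$, and the rate $\gamma=\frac12\log(1+s_2)$ is smaller than $\frac12\log g$. Below, $d\to\infty$ through powers of two, and the error terms are uniform in $r\in(0,1]$.

\emph{The prior.} By the coding theorem for the Gaussian channel \cite{Shannon}, there are codebooks on the sphere of radius $\sqrt d$ in $\R^d$ with $e^{\gamma d+o(d)}$ words and vanishing error probability at SNR $s_2$. Let $U$ be uniform on such a codebook. Fano's inequality gives $I(U;\sqrt{s_2}U+Z)\ge\gamma d-o(d)$.

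We make the code isotropic at negligible cost in entropy. Let $\sigma=e_1e_2^\top+e_2e_1^\top$ and $\sigma'=\diag(1,-1)$. The signed Kronecker products of $\log_2d$ factors from $\{I_2,\sigma,\sigma',\sigma\sigma'\}$ form a group of $2d^2$ orthogonal matrices. This group contains $-I$ and spans $\R^{d\times d}$, so only scalar matrices commute with it. Let $O$ be uniform on the group and independent of $U$, and set $X=OU$. Then $X$ is centered with identity covariance, and $M(sI)=m_d(s)I$ for a scalar function $m_d$.

Conditioning on $O$ gives $\MI(s_2I)\ge\gamma d-o(d)$, so $\delta(s_2I)=o(d)$. The entropy of $X$ is at most $\gamma d+o(d)$. By Lemma~\ref{lem:basic}(b), uniformly in $S$,
\begin{align}\label{eq:code}
\MI(S)=\frac12\log\det(I+S)-o(d)\quad\text{for }0\preceq S\preceq s_2I,\qquad
\MI(S)\le\gamma d+o(d)\quad\text{for all }S\succeq0 .
\end{align}

\emph{The AMP error.} The concave functions $s\mapsto\MI(sI)/d$ converge to $\frac12\log(1+s)$ on $[0,s_2]$. Their derivatives therefore converge at $s_1$, which means $m_d(s_1)\to1/(1+s_1)$. Since $\lambda's_1/(1+s_1)<s_1$, we have $r+\lambda'(1-m_d(s_1))\le s_1$ for all small $r$ and large $d$. By induction, SE for $(\lambda'\,\id,rI)$ stays below $s_1I$. Hence $\MSE^t\succeq m_d(s_1)I$ for all $t$, which proves the second inequality in (b).

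\emph{The MMSE.} Let $Q^\star$ be any optimal fixed point of $(\lambda\,\id,rI)$, and let $y_1,\dots,y_d\in[0,r+\lambda]$ be the eigenvalues of $S^\star=rI+\lambda Q^\star$. Truncating them at $s_2$ can only decrease $\MI$, so \eqref{eq:code} gives
\[
J(S^\star)\ge\sum_{i=1}^d\Big[\frac12\log\big(1+\min\{y_i,s_2\}\big)+\frac{(r+\lambda-y_i)^2}{4\lambda}\Big]-o(d).
\]
If $y_i>s_2$, the bracket equals $\gamma+(r+\lambda-y_i)^2/(4\lambda)$. If $y_i\le s_2<\lambda$, it is at least $f(y_i)\ge\frac12\log g>\gamma$, by \eqref{eq:f}. In both cases it is at least $\gamma+a(r+\lambda-y_i)^2$, for some $a>0$ depending only on $\lambda$ and $s_2$.

On the other hand, Proposition~\ref{prop:it}(b) and \eqref{eq:code} give $J(S^\star)\le J((r+\lambda)I)\le\gamma d+o(d)$. Therefore
\[
\lambda^2\|I-Q^\star\|_F^2=\sum_{i=1}^d(r+\lambda-y_i)^2=o(d),
\]
and $\tr(I-Q^\star)=o(d)$ by the Cauchy--Schwarz inequality. For a fixed large $d$, Proposition~\ref{prop:it}(a) with $V=I$ proves the first inequality in (b). \qed

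\end{document}
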